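# A Collinearity Law for Server Weights and Amplitudes in Corrected Local SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEW-Local SGD combines control variates with server weights $w_i$ and nodewise amplitudes $\theta_i$. The minimizer is a fixed point for every choice of these controls. We ask which choices keep it stable when local runs are long. The answer depends on three probability vectors: the uniform vector, $w$, and the normalized vector $(1/\theta_i)$. If they span a triangle of normalized area $\mathcal D/2>0$, the method diverges on some strongly convex quadratics once the amplitudes exceed a multiple of $\mathcal D^{-2}$. An extension of $\mathcal D$ covers adaptive weights. The threshold is sharp for all smooth strongly convex objectives when the controls are within a small constant factor of uniform. There the tuned round complexity is $\Theta(\sqrt\kappa+\kappa\mathcal D^2)$, where $\kappa$ is the condition number. For quadratics, the threshold is also sharp at any spread of amplitudes when the weights are fixed and nearly proportional to $1/\theta_i$.

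## 1 Introduction

Control variates remove the client drift of local training [2]. The standard analyses use uniform averaging and a common amplitude of order at most one, where the amplitude is $L$ times the local stepsize times the number of local steps [2–5]. Larger amplitudes are what save communication. They are known to be admissible under Hessian similarity, for controls evaluated at server iterates [6]. With random synchronization times, ProxSkip uses them to reach $O(\sqrt\kappa)$ rounds [7]. Scafflix adds nodewise stepsizes, with the averaging weights determined by those stepsizes [8].

Pasechnyuk-Vilensky and Takáč [1] instead treat weights and amplitudes as independent controls. Their method, HEW-Local SGD, averages the models with optimized weights and the control variates uniformly. Their guarantees concern small amplitudes. We ask: **which pairs of weights and amplitudes remain stable at large amplitudes?**

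The closest analogue we know is primal–dual splitting with a mismatched adjoint [10]. There the mismatch moves the fixed point, and strong convexity is used to offset it. Here the fixed point does not move, and a small mismatch in the weights alone, or in the amplitudes alone, is harmless at every condition number. Instability comes from their interaction, which we measure by one number $\mathcal D$.

The proofs draw on several known ideas. The Lyapunov function modifies the primal–dual norm of [4, 7]. Inequalities that couple consecutive rounds are in the spirit of Zames–Falb multipliers [12]. The two divergence mechanisms are flutter [13] and parametric resonance, both classical in mechanics. A related resonance appears in accelerated consensus [14].

**Contribution.** (1) Divergence above amplitude $\mathcal D^{-2}$, for fixed or adaptive weights. (2) A matching convergence theorem for nonquadratic objectives, unequal deterministic horizons and arbitrary weight selection rules, which determines the tuned round complexity. (3) The same threshold for quadratics with arbitrarily spread amplitudes.

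**Limitations.** We assume exact gradients, full participation, and amplitudes that are constant across rounds. The large-amplitude convergence results hold in small neighborhoods whose size we do not optimize. Proposition 4.2 shows that some such restriction is necessary.

## 2 Model

**Assumption 2.1 (Smooth strongly convex nodes).** $F=\frac1n\sum_iF_i$, where each $F_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex. The minimizer is $x_\star$, and $\kappa=L/\mu$.

**Assumption 2.2 (Controls).** The horizons $H_i$ are integers with $H_i\ge2\theta_i>0$. The weights $w_t$ form an arbitrary sequence in a nonempty compact subset $\mathcal W$ of the probability simplex. In particular, they may depend on the endpoints of the current round.

> **Algorithm 1** (one round of HEW-Local SGD [1], with exact gradients)
>
> 1. Broadcast $x_t$ and $c_t=\frac1n\sum_ic_{i,t}$.
> 2. Node $i$ starts at $x_t$ and takes $H_i$ steps $y\leftarrow y-\frac{\theta_i}{LH_i}(\nabla F_i(y)-c_{i,t}+c_t)$, ending at $y_{i,t}$.
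> 3. Set $c_{i,t+1}=c_{i,t}-c_t+\frac L{\theta_i}(x_t-y_{i,t})$ and $x_{t+1}=\sum_iw_{i,t}y_{i,t}$.

The symbol $\mathbb E$ denotes the average over nodes, $|\cdot|$ is the Euclidean norm, and $\|u\|^2=\mathbb E|u_i|^2$. Split the amplitudes into a *scale* $\vartheta$ and a *profile* $s$:
$$\vartheta=(\mathbb E\,\theta_i^{-1})^{-1},\qquad s_i=\vartheta/\theta_i,\qquad \mathbb Es=1.$$
The pair $(s,\mathcal W)$ is *$B$-balanced* if $1/B\le s_i\le B$ and $nw_i\le B$ for all $i$ and all $w\in\mathcal W$. Every pair is $B$-balanced for some $B$. We measure the error by
$$\mathcal E_t=|x_t-x_\star|^2+\frac{\vartheta^2}{L^2}\,\mathbb E|c_{i,t}-c_t-\nabla F_i(x_\star)|^2 .$$

**Definition 2.3 (Collinearity defect).**
$$\mathcal D=\|s-1\|\cdot\min_{\gamma\in\mathbb R}\ \max_{w\in\mathcal W}\ \|nw-1-\gamma(s-1)\|.$$

For $\mathcal W=\{w\}$, this is twice the area of the triangle with vertices $1$, $s$ and $nw$. All proofs are in Appendices A–E.

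## 3 The Critical Amplitude

**Theorem 3.1 (Divergence above the threshold).** For every $B$ there is $\epsilon_B>0$ with the following property. Let $n\ge3$, let $(s,\mathcal W)$ be $B$-balanced, and suppose
$$\frac1\vartheta+\frac\vartheta\kappa\le\epsilon_B\mathcal D^2 .$$
Then there are quadratics on $\mathbb R^4$ satisfying Assumption 2.1, an initial state, and a sequence in $\mathcal W$ taking at most two values, such that
$$\limsup_{t\to\infty}|x_t-x_\star|^{1/t}\ge1+\epsilon_B\mathcal D^2 .$$

For fixed weights, the conclusion also holds for the mean iterate under unbiased gradient noise, because the mean obeys the same linear recursion.

**Theorem 3.2 (Convergence below the threshold).** There is an absolute constant $\epsilon>0$ with the following property. Suppose
$$|s_i-1|\le\epsilon,\qquad|nw_i-1|\le\epsilon\qquad\text{for all } i \text{ and all } w\in\mathcal W,\tag{1}$$
and $\vartheta\mathcal D^2\le\epsilon^2$. Under Assumptions 2.1 and 2.2,
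$$\mathcal E_t\le4\cdot2^{-t/(33N)}\,\mathcal E_0,\qquad N=\vartheta+\kappa/\vartheta .$$

Take $\kappa=\vartheta^2$ in Theorem 3.1. Under (1), the largest scale that is safe on all instances is then of order $\mathcal D^{-2}$, uniformly in $n$.

Let $\varrho$ be the supremum of $\limsup_t\mathcal E_t^{1/t}$ over instances with the given $L$ and $\mu$, initial states, and sequences in $\mathcal W$. The *tuned round complexity* $N_\star$ is the infimum of $(1-\varrho)^{-1}$ over all scales and horizons for which $\varrho<1$.

**Corollary 3.3 (Tuned round complexity).** For $n\ge3$ and every $B$-balanced pair,
$$C_B^{-1}\big(\sqrt\kappa+\kappa\mathcal D^2\big)\le N_\star\le C_B\,\kappa ,$$
where $C_B$ depends only on $B$. Under (1), $N_\star=\Theta(\sqrt\kappa+\kappa\mathcal D^2)$ with absolute constants.

Thus any fixed pair with positive defect loses acceleration entirely as $\kappa\to\infty$. Three cases illustrate the law.

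- **Common amplitude.** Here $\mathcal D=0$ for every $\mathcal W$. At $\vartheta=\sqrt\kappa$, every weight rule confined to the box (1) has complexity $O(\sqrt\kappa)$, however unequal the horizons are. This includes the corrected post-local controller of [1] restricted to that box.
- **Fixed collinear weights.** For any profile, $\mathcal D=0$ when $nw=1+\gamma(s-1)$. This line contains uniform averaging and the inverse-amplitude weights $w_i\propto1/\theta_i$, which resemble the normalization of FedNova [9].
- **Horizon-proportional weights with a common stepsize.** Here $w_i\propto H_i$ and $s_i\propto1/H_i$. As $H$ cannot be affine in $1/H$ at three distinct points, three distinct horizons force $\mathcal D>0$. This pattern occurs when both weights and step counts follow the local sample size, as in the SCAFFOLD variant of [11]. For equal minibatch variances, the same weights are the noise-optimal comparator of [1], where they are paired with a common amplitude.

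## 4 Widely Spread Amplitudes

On quadratics, the restriction on the profile can be removed if the weights are centered at the inverse-amplitude point.

**Theorem 4.1 (Sharp threshold for every profile).** For every $B$ there is $\epsilon'_B>0$ with the following property. Let $1/B\le s_i\le B$ and $\mathcal W=\{w\}$, and suppose
$$\max_i|nw_i/s_i-1|\le\epsilon'_B,\qquad\vartheta\mathcal D^2\le(\epsilon'_B)^2 .$$
Then Algorithm 1 converges linearly on every quadratic instance, and locally linearly on every $C^2$ instance. In particular, the weights $w_i\propto1/\theta_i$ are stable on quadratics for all amplitudes.

Zero defect alone does not suffice for strongly unbalanced controls.

**Proposition 4.2 (Divergence at zero defect).** Let $\vartheta=\sqrt\kappa$ be sufficiently large. In each of the following cases, $\mathcal E_t$ grows exponentially on some one-dimensional quadratic instance.

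1. The weights are uniform, and $n-1$ nodes have $q$ times the amplitude of the remaining node, where $q>2+1/(n-1)$.
2. There are two nodes with equal amplitudes. The server periodically gives all weight to the first for three rounds and to the second for one round.

## 5 Conclusion

At large amplitudes, the weights and amplitudes of corrected local SGD cannot be chosen independently. Their collinearity defect limits both the admissible amplitude and the attainable round complexity, and near the uniform controller both limits are attained. The exact stability region at zero defect remains open.

## A Normalization and branch lemmas

We suppress node indices and write $\Delta u_t=u_{t+1}-u_t$. The constants $c$, $C$ and those in $O(\cdot)$, $\lesssim$, $\asymp$ depend only on $B$. In Appendix B they are absolute. Put
$$\tau=1/s,\qquad b=s-1,\qquad\omega_t=nw_t,\qquad r_t=\omega_t\tau,\qquad\beta_t=\mathbb Er_t,$$
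and note that $\tau=1-\tau b$. Translate so that $x_\star=0$, and define
$$f_i(y)=\tfrac\vartheta L\big(F_i(y)-F_i(0)-\langle\nabla F_i(0),y\rangle\big),\qquad h_{i,t}=\tfrac\vartheta L\big(c_{i,t}-c_t-\nabla F_i(0)\big).$$
Then $\mathbb Eh_t=0$ and $\mathcal E_t=|x_t|^2+\|h_t\|^2$. Each $f_i$ is $\vartheta$-smooth, and $f_i$ and its conjugate satisfy
$$f_i(y)\ge\frac{\vartheta}{2\kappa}|y|^2,\qquad f_i^*(g)\ge\frac{|g|^2}{2\vartheta}.\tag{2}$$

Node $i$ takes $H_i$ gradient steps of size $\eta=\tau_i/H_i\le1/(2\vartheta)$ on $\psi=f_i-\langle h_{i,t},\cdot\rangle$. Set
$$e_t=s(x_t-y_t),\qquad\bar e_t=\mathbb Ee_t,\qquad g_t=h_t+e_t .$$
Thus $g_{i,t}$ is the mean of the gradients of $f_i$ computed in round $t$. Algorithm 1 becomes
$$\Delta x_t=-\mathbb E\,r_te_t,\qquad h_{t+1}=g_t-\mathbb Eg_t=h_t+e_t-\bar e_t.\tag{3}$$

**Lemma A.1 (Branch inequalities).** Consider one branch $x=y^0,\dots,y^H=y$. Let $q^\ell=\nabla\psi(y^\ell)$ and
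$$\Phi=f(y)+\frac1H\sum_{\ell<H}f^*(\nabla f(y^\ell))+\frac{\eta^2}{4\tau}\sum_{\ell<H}(\ell+1)|q^\ell|^2 .$$
Then $|q^\ell|$ is nonincreasing, $|y|\le|x|+\tau|h|$, and
$$f(y)+f^*(g)\le\Phi\le\langle g,y\rangle+\tfrac\tau2|e|^2.\tag{4}$$
If $1/2\le\tau\le4/3$, then for every $v$,
$$\langle h,v-y\rangle\le f(v)+C\sqrt\Phi\,|v-y|,\tag{5}$$
$$\tfrac12|y-v|^2-\tfrac12|x-v|^2\le\tfrac13\big(f(v)+\langle h,y-v\rangle\big)+C\sqrt\Phi\,|v-y|.\tag{6}$$

*Proof.* The first two claims hold because $I-\eta\nabla f$ is nonexpansive and fixes $0$. Smoothness gives $\psi(y^\ell)-\psi(y^{\ell+1})\ge\frac34\eta|q^\ell|^2$. Also,
$$\tfrac12|y^\ell-v|^2-\tfrac12|y^{\ell+1}-v|^2=\eta\langle q^\ell,y^\ell-v\rangle-\tfrac{\eta^2}2|q^\ell|^2.\tag{7}$$
Take $v=0$ and use $\langle q^\ell,y^\ell\rangle=\psi(y^\ell)+f^*(\nabla f(y^\ell))$ and $\psi(y^\ell)\ge\psi(y)+\frac34\eta\sum_{\ell\le j<H}|q^j|^2$. Since $\frac34(j+1)-\frac12\ge\frac14(j+1)$, summation gives
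$$\tau\langle e,y\rangle+\tfrac{\tau^2}2|e|^2=\tfrac12|x|^2-\tfrac12|y|^2\ge\tau\big(\Phi-\langle h,y\rangle\big).$$
This is the right inequality in (4). The left one is Jensen's inequality.

Monotonicity of $|q^\ell|$ gives $|q^H|^2\le8\Phi/\tau$. Convexity gives
$$\psi(v)-\psi(y)+|q^H||v-y|\ge0,\tag{8}$$
and (5) follows.

Let $k=\lfloor H/4\rfloor$. The right side of (7) is at least $\eta(\psi(y)-\psi(v))$, so
$$\tfrac12|y^k-v|^2-\tfrac12|x-v|^2\le k\eta\,(\psi(v)-\psi(y)).$$
As $k\eta\le1/3$, this is at most one third of the left side of (8). Moreover,
$$|y^k-y|^2\le\eta^2\frac H{k+1}\sum_{\ell<H}(\ell+1)|q^\ell|^2\le16\tau\Phi .$$
Now (6) follows from $\frac12|y-v|^2\le\frac12|y^k-v|^2+|y^k-y||y-v|$. ∎

**Lemma A.2 (Energy identities).** Let $\gamma$ attain the minimum in Definition 2.3. Put
$$\rho_t=\omega_t-1-\gamma b,\quad p=\mathbb E\tau h,\quad X=x-p,\quad\mathcal G=\mathbb E\big[\langle g,y\rangle+\tfrac\tau2|e|^2\big].$$
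In every round, $|p|\lesssim\|b\|\|h\|$, $|\Delta p|\lesssim\|b\|\|e\|$, and
$$\mathcal G+\tfrac12\Delta\,\mathbb E\tau|h|^2=\langle X,\bar e\rangle+\tfrac12\mathbb E\tau\big(|\Delta h|^2-|e|^2\big),\tag{9}$$
$$\begin{aligned}\tfrac12\Delta\big(|X|^2-(2-\gamma)|p|^2\big)={}&-\beta_t\langle X,\bar e\rangle-\mathbb E(r+\tau)\langle x,\Delta h\rangle\\&+\tfrac12|\Delta X|^2-\tfrac{2-\gamma}2|\Delta p|^2+O(\mathcal D\|h\|\|e\|).\end{aligned}\tag{10}$$

*Proof.* The two bounds follow from $p=-\mathbb E\tau bh$. Identity (9) follows from (3) and
$$\mathbb E\langle g,y\rangle=\langle\bar e,x\rangle-\mathbb E\tau\langle h,e\rangle-\mathbb E\tau|e|^2.\tag{11}$$
By (3), $\Delta X=-\beta_t\bar e-\mathbb E(r+\tau)\Delta h$. Since $r+\tau=(2-\gamma)\tau+\gamma+\tau\rho$,
$$\mathbb E(r+\tau)\Delta h=(2-\gamma)\Delta p+\mathbb E\tau\rho\,\Delta h .$$
Expand $\frac12\Delta|X|^2=\langle x-p,\Delta X\rangle+\frac12|\Delta X|^2$. Use the left side of the last display against $x$ and its right side against $p$. This gives (10), with remainder $\langle p,\mathbb E\tau\rho\,\Delta h\rangle=O(\|b\|\|\rho\|\|h\|\|e\|)$. ∎

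**Lemma A.3 (Quadratic branch).** Let $f$ be quadratic. Along an eigenvector of its Hessian with eigenvalue $\lambda$, put $\pi=(1-\eta\lambda)^H$, $\phi=H^{-1}\sum_{\ell<H}(1-\eta\lambda)^\ell$ and $\sigma=\lambda\phi=s(1-\pi)$. Then
$$y=\pi x+\phi\tau h,\qquad e=\sigma x-\phi h,\qquad\lambda y=h+(\pi/\phi)e,$$
and $\max\{0,1-\lambda\tau\}\le\pi\le\phi\le\min\{1,1/(\lambda\tau)\}$.

*Proof.* Sum the geometric sequence $q^\ell=(1-\eta\lambda)^\ell(\lambda x-h)$. The lower bound on $\pi$ is Bernoulli's inequality. ∎

## B Convergence proofs

Assume (1) with $\epsilon$ small. Let $\Phi_t$ be the node average of $\Phi$ in round $t$, and let $S_t=\|e_t\|^2$. By Lemma A.1, $S_t\lesssim\mathcal E_t$.

**Lemma B.1 (Cross terms).** For $t\ge0$ in the first bound and $t\ge1$ in the second,
$$|\langle x_t,\bar e_t\rangle|\lesssim\Phi_t+S_t+\|h_t\|\|e_t\|,\qquad\mathbb E|\langle x_t,\Delta h_t\rangle|\lesssim\Phi_{t-1}+\Phi_t+S_{t-1}+S_t .$$

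*Proof.* At each node, (4) and the Fenchel–Young inequality give
$$\langle g_t,y_t\rangle\ge-\tfrac\tau2|e_t|^2,\qquad\langle g_t,y_{t'}\rangle\le\Phi_{i,t}+\Phi_{i,t'}\quad\text{for all }t,t'.$$
With (11), this proves the first bound. For $u=g_t-g_{t-1}=e_t-\bar e_{t-1}$, it also gives
$$\langle u,y_t\rangle\ge-\tfrac\tau2|e_t|^2-\Phi_{i,t-1}-\Phi_{i,t},\qquad\langle u,y_{t-1}\rangle\le\tfrac\tau2|e_{t-1}|^2+\Phi_{i,t-1}+\Phi_{i,t}.$$
The families $u$, $x_t-y_t$ and $x_t-y_{t-1}$ have squared norms $O(S_{t-1}+S_t)$. Hence $\mathbb E|\langle u,x_t\rangle|$ obeys the second bound. Finally, $\Delta h_t=u-\mathbb Eu$. ∎

**Lemma B.2 (Total displacement).** $\displaystyle\sum_{t<T}S_t\lesssim\sum_{t<T}\Phi_t+\max_{t\le T}\mathcal E_t$.

*Proof.* Put $\tilde\Phi=\Phi_t+\Phi_{t+1}$ and $\tilde S=S_t+S_{t+1}$. Write $\mathrm{err}$ for any quantity of size $O\big(\tilde\Phi+(\tilde\Phi\tilde S)^{1/2}+\epsilon\tilde S\big)$. By (1) and (3), the following hold up to errors of norm $O(\epsilon\tilde S^{1/2})$:
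$$x_{t+1}-y_t=\Delta h_t,\qquad\Delta y_t=\Delta h_t-e_{t+1}.$$
Inequality (5) in round $t$, with $v=y_{t+1}$, gives $\mathbb E\langle h_t,\Delta y_t\rangle\le\mathrm{err}$. Let $I=\mathbb E\langle\Delta h_t,e_{t+1}\rangle$. Inequality (6) in round $t+1$, with $v=y_t$, then gives
$$\tfrac12S_{t+1}-I\le\tfrac13\mathbb E\langle h_t+\Delta h_t,\Delta y_t\rangle+\mathrm{err}\le\tfrac13(S_t-I)+\mathrm{err}.$$
Thus $I\ge\frac34S_{t+1}-\frac12S_t-\mathrm{err}$.

Let $J_t=\mathbb E\langle h_t,y_t\rangle$, so that $|J_t|\lesssim\mathcal E_t$. Since $\mathbb E\Delta h_t=0$,
$$\Delta J_t=\mathbb E\langle h_t,\Delta y_t\rangle-\mathbb E\tau\langle\Delta h_t,e_{t+1}\rangle\le-I+\mathrm{err}.$$
For small $\epsilon$, Young's inequality bounds the total error by $\tilde S/16+C\tilde\Phi$. Therefore
$$\tfrac{11}{16}S_{t+1}-\tfrac9{16}S_t\le-\Delta J_t+C\tilde\Phi .$$
Sum over $0\le t\le T-2$. ∎

**Proof of Theorem 3.2.** Comparison with $\gamma=0$ gives $\|\rho_t\|\le\epsilon$, $|\gamma|\|b\|\le2\epsilon$ and $\mathcal D\le\epsilon^2$. Let $\beta=\mathbb E\tau(1+\gamma b)$. Then $\beta_t-\beta=-\mathbb E\tau b\rho_t=O(\mathcal D)$, and $\beta=1+O(\epsilon)$. Define
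$$V=\frac{|X|^2-(2-\gamma)|p|^2}{2\beta}+\frac12\mathbb E\tau|h|^2=\big(\tfrac12+O(\epsilon)\big)\mathcal E .$$

Add (9) to $\beta^{-1}$ times (10), and use the following facts.

- Up to $O(\epsilon S_t)$, we have $|\Delta X|^2=|\bar e|^2$, $\ \mathbb E\tau(|\Delta h|^2-|e|^2)=-|\bar e|^2$ and $(2-\gamma)|\Delta p|^2=0$.
- Since $\mathbb E\Delta h=0$, the coefficient $r+\tau$ may be replaced by $r+\tau-2=O(\epsilon)$.
- The coefficient of $\langle X,\bar e\rangle$ is $O(\mathcal D)$, and $\mathcal G\ge\Phi_t$ by (4).

With the first bound of Lemma B.1, we obtain
$$\Delta V_t\le-\Phi_t+C\epsilon\big(\Phi_t+S_t+\mathbb E|\langle x_t,\Delta h_t\rangle|\big)+C\mathcal D\|h_t\|\|e_t\| .$$
For $t\ge1$, (2) and (4) give $\|h_t\|^2\le\|g_{t-1}\|^2\le2\vartheta\Phi_{t-1}$. Since $\vartheta\mathcal D^2\le\epsilon^2$, the last term is $O(\epsilon(\Phi_{t-1}+S_t))$. For $t=0$, all error terms are $O(\epsilon\mathcal E_0)$. Summing and applying Lemmas B.1 and B.2, we get, for small $\epsilon$,
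$$\mathcal E_T+\sum_{t<T}\Phi_t\le\mathcal E_0+C\epsilon\max_{t\le T}\mathcal E_t\qquad\text{for all }T.$$
Take $C\epsilon\le1/2$. Then $\sup_t\mathcal E_t\le2\mathcal E_0$ and $\sum_t\Phi_t\le2\mathcal E_0$. The same bounds hold from any starting round.

By (2) and (4), $\mathcal E_{t+1}\le2\|y_t\|^2+\|g_t\|^2\le4N\Phi_t$. Hence
$$T\mathcal E_T\le2\sum_{t=1}^T\mathcal E_t\le16N\mathcal E_0 .$$
The error therefore halves every $\lceil32N\rceil\le33N$ rounds, and at most doubles in between. ∎

## C Divergence proof

We prove Theorem 3.1. Each node receives one direction of high curvature, slightly tilted from node to node. The tilts create a slow oscillation, which a positive defect amplifies.

**Step 1: two cases.** For $w\in\mathcal W$, write $a=\omega-1=\gamma_wb+a^\perp$ with $\mathbb Eba^\perp=0$, and put $\mathcal A_w=\|b\|\|a^\perp\|$. We have $\|a\|^2,\|b\|^2\le B$ and $\mathcal A_w\le\mathcal D\le B$. With $\operatorname{osc}$ denoting maximum minus minimum over $\mathcal W$,
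$$\mathcal D\le\max_w\mathcal A_w+\tfrac12\|b\|^2\operatorname{osc}\gamma_w,\qquad\mathbb E\omega\tau=\mathbb E\tau-\gamma_w\mathbb E\tau b^2-\mathbb E\tau ba^\perp .$$
If $\max_w\mathcal A_w<\mathcal D/(4B^2)$, then $\|b\|^2\operatorname{osc}\gamma_w\ge\mathcal D$, and so $\operatorname{osc}\mathbb E\omega\tau\ge\mathcal D/B-\mathcal D/(2B)$. Thus one of the following holds.

- **Case I.** Some $w$ has $\mathcal A_w\ge\mathcal D/(4B^2)$. Use it in every round, and put $u=b/\|b\|+2B\,\mathrm i\,a^\perp/\|a^\perp\|\in\mathbb C^n$.
- **Case II.** Two weights $w^\pm$ have $\beta_+-\beta_-\ge\mathcal D/(2B)$. Use only these. Let $u$ be an extreme point of $\{u\in[-1,1]^n:\mathbb Eu=\mathbb Esu=0\}$. At least $n-2$ of its coordinates equal $\pm1$.

In both cases $\mathbb Eu=0$, $\|u\|\asymp1$ and $\mathcal D\max_i|u_i|\lesssim1$. In Case I, the last bound uses $\|b\||a_i^\perp|\le\|b\||a_i|+\|a\||b_i|$.

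**Step 2: the instance.** Let $\alpha=\varepsilon\mathcal D$, with $\varepsilon=\varepsilon(B)$ small, and assume $1/\vartheta+\vartheta/\kappa\le\alpha^2$. Define $k_i\in[0,\frac12]$ by $k_i(1-k_i)=\alpha^2|u_i|^2$, so that $\alpha^2|u_i|^2\le k_i\le2\alpha^2|u_i|^2$. On $\mathbb C^2=\mathbb R^4$, set
$$Q_i=\begin{pmatrix}k_i&\alpha u_i\\\alpha\bar u_i&1-k_i\end{pmatrix},\qquad P_i=I-Q_i,\qquad f_i(y)=\frac\vartheta2\,y^*\Big(Q_i+\frac{P_i}\kappa\Big)y .$$
The matrices $Q_i$ and $P_i$ are orthogonal projections, so Assumption 2.1 holds. For the standard basis vectors, $\|Q\mathbf e_1\|=\|P\mathbf e_2\|\lesssim\alpha$. Define
$$K=\alpha^{-2}\mathbb Esk-(\mathbb Esu)\,\overline{\mathbb E\omega u}.$$
In Case I, $K=\alpha^{-2}\mathbb Esk-\mathbb Eab+2B\,\mathrm i\,\mathcal A_w$. The first term is at least $4B$, and $|\mathbb Eab|\le B$. Hence $|K|\asymp1$ and $\operatorname{Im}K\asymp\mathcal D$. In Case II, $K\asymp1$ is positive and does not depend on $w$.

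Let $w_{-1}$ be one of the chosen weights. Start from $h_0=0$ and $x_0=(1,-\alpha\overline{\mathbb E\omega_{-1}u})$.

**Step 3: slow equations.** Let $M_t=\max_{j\le t}\mathcal E_j^{1/2}$. Write $\approx$ for equality up to an error of norm $O(\alpha^2M_t)$. Put $G_0=0$, $G_{t+1}=Q(h_t+sx_t)$ and $m_t=\mathbb EG_t$.

Lemma A.3 gives $y_t\approx P(x_t+\tau h_t)$. Hence $g_t\approx G_{t+1}$ and $h_t\approx G_t-m_t$. Since $PG_t=0$,
$$x_{t+1}\approx\mathbb E\,\omega_tP(x_t-\tau m_t),\qquad e_t\approx sQx_t+Pm_t,\qquad\Delta m_t=\mathbb EQ(sx_t-m_t+o_t),\tag{12}$$
where $o_t\approx0$.

Write $x_t=(\xi_t,\xi'_t)$ and $m_t=(\alpha\chi_t,m'_t)$. For any family $v$, the first coordinate of $\mathbb EQv$ is $O(\alpha\|v\|)$. In particular, $|\chi_t|\lesssim M_t$. The second coordinates in (12) give
$$\xi'_{t+1}\approx-\alpha\,\overline{\mathbb E\omega_tu}\;\xi_t,\qquad m'_{t+1}=\xi'_t+O(\alpha M_t).$$
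Thus $|\xi'_t|+|m'_t|\lesssim\alpha M_t$. The first coordinate of $x_{t+1}$ now gives the first relation in (13) below, which in turn gives $\xi'_t\approx-\alpha\overline{\mathbb E\omega_{t-1}u}\,\xi_t$. Since $\mathbb Eu=0$, the first coordinate of $\Delta m_t$ is $(\mathbb Esk)\xi_t+\alpha(\mathbb Esu)\xi'_t+O(\alpha^3M_t)$. Altogether,
$$\Delta\xi_t\approx-\alpha\beta_t\chi_t,\qquad\Delta\chi_t\approx\alpha K\xi_t.\tag{13}$$

Next, (12) gives $e_t\approx sQ\mathbf e_1\xi_t+s\mathbf e_2\xi'_t+\alpha\chi_t\mathbf e_1$. Subtracting the mean, we get $\Delta h_t\approx\alpha v_t\xi_t$, where
$$v_t=\alpha^{-1}(sQ-\mathbb EsQ)\mathbf e_1-\overline{\mathbb E\omega_{t-1}u}\;b\,\mathbf e_2 .$$
Here $\|v_0\|\lesssim1$. Also $\|v_t-v_0\|\lesssim\mathcal D$, because $\|b\|\|\omega-\omega'\|\le2\mathcal D$ on $\mathcal W$. Hence
$$\|\Delta(h_t-v_0\chi_t/K)\|\lesssim\alpha\mathcal D|\xi_t|+\alpha^2M_t.\tag{14}$$

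**Step 4: conditional growth.** We define $R_t\asymp|\xi_t|+|\chi_t|$ with the following property. Suppose $M_j\le\Gamma R_j$ for $j\le t$, where $\Gamma\ge1$ and $\varepsilon\Gamma$ is small. Then
$$R_l\ge c\exp\big(c\alpha\mathcal D(l-j)\big)R_j\qquad(j\le l\le t+1),\tag{15}$$
with $c$ independent of $\Gamma$ and $\varepsilon$. Under this supposition, the errors in (13) are $O(\varepsilon\Gamma\alpha\mathcal DR_j)$.

*Case I.* Let $\Lambda^2=-\beta K$ with $\operatorname{Re}\Lambda>0$, where $\beta=\beta_t$ is constant. Then $|\Lambda|\asymp1$ and $\operatorname{Re}\Lambda\gtrsim\mathcal D$. Put $z^\pm=\xi\mp\beta\chi/\Lambda$ and $R=\max|z^\pm|$. By (13), $z^\pm_{j+1}\approx(1\pm\alpha\Lambda)z_j^\pm$, and $z_0^\pm=1$. Since $|1\pm\alpha\Lambda|=1\pm\alpha\operatorname{Re}\Lambda+O(\alpha^2)$, the inequality $|z^-|\le|z^+|$ persists and $R_{j+1}\ge(1+c\alpha\mathcal D)R_j$.

*Case II.* All variables are real. Write $\beta_\pm=\beta(1\pm\varsigma)$, so that $\varsigma\gtrsim\mathcal D$ and $1-\varsigma\gtrsim1$. Put $(\sqrt K\xi,\sqrt\beta\chi)=R(\cos\varphi,\sin\varphi)$. Use $w^+$ when $\xi\chi<0$ and $w^-$ otherwise. By (13),
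$$\Delta\log R=\tfrac12\alpha\sqrt{\beta K}\,\varsigma|\sin2\varphi|+O(\Gamma\alpha^2),\qquad\Delta\varphi=\alpha\sqrt{\beta K}\,(1\pm\varsigma\sin^2\varphi)+O(\Gamma\alpha^2).$$
Thus $\Delta\varphi\asymp\alpha$. The sum of $|\sin2\varphi|$ over $l-j$ consecutive rounds is therefore at least $c(l-j)-C/\alpha$. This proves (15).

**Step 5: closing the induction.** By (15), $\sum_{j<l}R_j\lesssim R_l/(\alpha\mathcal D)$ for $l\le t+1$. Summing (14) gives $\|h_l\|\lesssim R_l$. With $|\xi'_l|\lesssim\alpha M_l$ and (15) again,
$$M_{t+1}\le CR_{t+1}+C\alpha M_{t+1},$$
where $C$ is independent of $\Gamma$ and $\varepsilon$. Choose $\Gamma=\Gamma(B)\ge2C$ with $M_0\le\Gamma R_0$, and then choose $\varepsilon$ small. By induction, $M_t\le\Gamma R_t$ and (15) hold for all $t$.

Finally, the first relation in (13) gives $R_t\lesssim\alpha^{-1}(|\xi_t|+|\xi_{t+1}|)$. Hence $\limsup|x_t|^{1/t}\ge\exp(c\varepsilon\mathcal D^2)$. ∎

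## D Spectral proof for arbitrary profiles

We prove Theorem 4.1. Write $\epsilon=\epsilon'_B$, so that $|r_i-1|\le\epsilon$. For $C^2$ objectives, the Jacobian of the round map at its fixed point is the round map of a quadratic instance. It therefore suffices to show that quadratic instances have spectral radius less than one.

Let $(x,h)$ be a complex eigenvector with eigenvalue $z$, where $|z|\ge1$. Put $Z=z-1$ and $v=\bar e$. By (3), $|v+Zx|\le\epsilon\|e\|$. In each coordinate of an orthonormal eigenbasis of each node's Hessian,
$$e=v+Zh=\sigma x-\phi h,\qquad\text{so}\qquad h=\frac{\sigma x-v}{Z+\phi},\quad e=\frac{Z\sigma x+\phi v}{Z+\phi}.\tag{16}$$
Here $|Z+\phi|\ge\max\{\phi,|Z|/2\}$, and hence $\|e\|\lesssim|x|+|v|$.

**Step 1: a nonvanishing integral.** Let $\mathsf m$ be a probability measure on pairs $(\sigma,\phi)\in[0,B]\times[0,1]$ with $\int\sigma\,d\mathsf m\le1$. We claim that
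$$\Xi=\int\frac{Z+\sigma}{Z+\phi}\,d\mathsf m\ne0\qquad\text{for }|z|\ge1,\ z\ne1 .$$
For nonreal $z$,
$$\operatorname{Im}(Z\,\Xi)=\operatorname{Im}Z\int\frac{|Z+\phi|^2-\phi^2+\sigma\phi}{|Z+\phi|^2}\,d\mathsf m .$$
This can vanish only if $\mathsf m$ is the point mass at $(0,1)$, and then $\Xi=Z/z\ne0$. For $z>1$, the integrand of $\Xi$ is positive. For $z\le-1$, it is at least $1-\sigma$, and strictly larger when $\sigma>0$. Thus $\Xi>0$ in both real cases.

Give each coordinate at each node a mass proportional to the squared modulus of that coordinate of $x$. This defines an admissible $\mathsf m$, since $\sigma\le s$ and $\mathbb Es=1$.

If $r\equiv1$, then $v=-Zx$ and $x\ne0$, and $x^*\mathbb Eh=0$ reads $\Xi=0$. This is impossible, including at $z=1$, where $\Xi=\int\sigma/\phi\,d\mathsf m>0$. So the weights $s/n$ are stable.

The hypotheses of the theorem hold along the segment from $s/n$ to $w$. By continuity of the spectrum, it remains to exclude $|z|=1$.

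Fix $\zeta_0>0$, and first suppose $|z|=1$ and $|Z|^2\ge\zeta_0$. Then $|v+Zx|\lesssim\epsilon|x|$ and $x\ne0$, and $x^*\mathbb Eh=0$ gives $|\Xi|\lesssim\epsilon/\sqrt{\zeta_0}$. The admissible pairs $(z,\mathsf m)$ form a compact set, on which $\Xi$ is continuous and nonzero. This is a contradiction when $\epsilon$ is small in terms of $B$ and $\zeta_0$.

**Step 2: an energy balance near $z=1$.** Now let $|z|=1$ and $\zeta:=|Z|^2<\zeta_0$. Note that $\operatorname{Re}Z=-\zeta/2$. Use the real inner product on $\mathbb C^d$, and apply Lemma A.2 to the trajectory $z^t(x,h)$. The time differences on the left of (9) and (10) vanish.

Since $\|\omega-s\|\lesssim\epsilon$, we have $|\gamma-1|\|b\|\lesssim\epsilon$ and $\mathcal D\lesssim\epsilon$. Also,
$$\Delta X=-v-\Delta p+O(\epsilon\|e\|),\qquad\tfrac12\mathbb E\tau(|\Delta h|^2-|e|^2)=-\langle v,\Delta p\rangle-\tfrac12(\mathbb E\tau)|v|^2 .$$
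Eliminate $\langle X,\bar e\rangle$ between (9) and (10). Since $\mathbb Eh=0$, for any constant $k$ we get
$$|\Sigma\,\mathcal Q|\lesssim\epsilon\|e\|^2+\epsilon\,\mathbb E|\langle x,Zh\rangle|+\mathcal D\|h\|\|e\|.\tag{17}$$
Here $\Sigma$ sums over coordinates and averages over nodes, and in each coordinate
$$\mathcal Q=\langle g,y\rangle+\tfrac\tau2|e|^2+\tfrac{\tau-1}2|v|^2+(\tau-1+k)\langle x,Zh\rangle .$$
Take $k=\frac12-\frac1{2B}$, and put $\mathcal N=\lambda|y|^2+|e|^2+|v|^2+|Zx|^2$. Through (16), both $\mathcal Q$ and $\mathcal N$ are Hermitian forms in $(x,v)\in\mathbb C^2$.

By Lemma A.3, $g=\lambda y+(1-\pi/\phi)e$, where $0\le1-\pi/\phi\le\sqrt{\lambda\tau}$. The same lemma gives
$$\langle x,Zh\rangle=-\tfrac\zeta2\lambda|y|^2-\tfrac\pi\phi\langle y,Ze\rangle+\tau\langle e,e-v\rangle .$$
As $|Zy|\le|Zx|+2\tau|e|$, we conclude that $|\langle x,Zh\rangle|+|\mathcal Q|\lesssim\mathcal N$. Moreover, $|h|\le(1+\sqrt\vartheta)\sqrt{\mathcal N}$. So (17) yields
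$$|\Sigma\,\mathcal Q|\lesssim\epsilon\,\Sigma\,\mathcal N.\tag{18}$$

**Step 3: coercivity.** We show that, for small $\zeta_0=\zeta_0(B)$,
$$\mathcal Q\ge c\,\mathcal N-C|v+Zx|^2.\tag{19}$$

First suppose $v=-Zx$, and write $x=(Z+\phi)u$. Then
$$h=(Z+\sigma)u,\qquad e=Z(\sigma-\phi)u,\qquad y=\big(\phi+Z(\pi+\tau\phi)\big)u,$$
so $\mathcal N\lesssim(\sigma\phi+\zeta)|u|^2$. The identities $\langle h-x,e\rangle=-\frac12|e|^2$ and $\langle x,e\rangle=\langle x,Zh\rangle+\frac12|v|^2$ reduce $\mathcal Q$ to $\langle x,h\rangle+k\langle x,Zh\rangle$. Expanding,
$$\mathcal Q=\Big[\sigma\phi+\zeta\Big(1-\phi+\frac{\phi-\sigma}{2B}\Big)+O(\zeta^2+\zeta\sigma\phi)\Big]|u|^2 .$$
Since $\sigma\le B(1-\phi)+\sigma\phi$, the inner parenthesis is at least $1/(2B)-\sigma\phi$. Thus $\mathcal Q\gtrsim\mathcal N$ when $v=-Zx$.

Next, every value $\nu$ of $v+Zx$ is attained by a pair with $\mathcal N\lesssim|\nu|^2$:

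- If $\lambda\tau\le1$, then $\phi\ge1/2$. Take $x=0$ and $v=\nu$.
- If $\lambda\tau>1$, then $\sigma\ge1/(2B)$. Take $x=\nu/(Z+\sigma)$ and $v=\sigma x$. Then $h=0$ and $\lambda|y|^2\le\sigma|x|^2$.

A general pair is the sum of such a pair and one with $v=-Zx$. Together with $|\mathcal Q|\lesssim\mathcal N$ and Young's inequality, this proves (19).

Sum (19), and use (18) and $|v+Zx|\le\epsilon\|e\|$. This gives $\Sigma\,\mathcal N\lesssim\epsilon\,\Sigma\,\mathcal N$. For small $\epsilon$ we get $y=e=0$, and hence $x=h=0$, a contradiction. ∎

## E Complexity proofs and examples

**Proof of Corollary 3.3.** Under (1), the upper bound follows from Theorem 3.2 with $\vartheta=\min\{\sqrt\kappa,\epsilon^2/\mathcal D^2\}$.

*Lower bound.* Fix $w\in\mathcal W$, and take $f_i(y)=\lambda y^2/2$ on $\mathbb R$ for all $i$. By Lemma A.3:

- For $\lambda=\vartheta/\kappa$, the round map is within $O(\vartheta/\kappa)$ of $(x,h)\mapsto(x+\mathbb Erh,\,0)$.
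- For $\lambda=\vartheta$, it is within $O(1/\vartheta)$ of $(x,h)\mapsto(0,\,h+bx)$.

Both limiting maps are nonzero projections of norm $O(1)$. Their resolvents have norm $O(1/|z-1|)$ for $0<|z-1|\le1/2$. A perturbation of small norm $\delta$ therefore leaves an eigenvalue within $O(\delta)$ of $1$. Hence $1-\varrho\lesssim\min\{1/\vartheta,\vartheta/\kappa\}$.

The two numbers in this minimum have product $1/\kappa$. If $\varrho<1$, Theorem 3.1 shows that the larger is at least $\epsilon_B\mathcal D^2/2$. Thus $(1-\varrho)^{-1}\gtrsim\max\{\sqrt\kappa,\kappa\mathcal D^2\}$.

*General upper bound.* Let $\vartheta$ be a small constant depending on $B$. Put $f=\mathbb Ef_i$ and $m_t=\max_i|e_{i,t}|$. On each branch, $|q^\ell-q^0|\le\vartheta\tau|q^0|$, so $g_{i,t}=\nabla f_i(x_t)+O(\vartheta m_t)$. For $t\ge1$ we have $e_t=g_t-g_{t-1}+\mathbb Eg_{t-1}$ and $|\Delta x_{t-1}|\le Bm_{t-1}$. Consequently,
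$$e_{i,t}=\nabla f(x_t)+O\big(\vartheta(|\nabla f(x_t)|+m_{t-1})\big).$$
This gives $m_t^2\le2|\nabla f(x_t)|^2+\frac12m_{t-1}^2$ and
$$f(x_{t+1})\le f(x_t)-B^{-1}|\nabla f(x_t)|^2+C\vartheta\big(|\nabla f(x_t)|^2+m_{t-1}^2\big).$$
So $W_t=f(x_t)+m_{t-1}^2/(4B)$ satisfies
$$\Delta W_t\le-c\big(|\nabla f(x_t)|^2+m_{t-1}^2\big)\le-c(\vartheta/\kappa)W_t .$$
Since $\mathcal E_t\lesssim|x_t|^2+m_{t-1}^2\lesssim\kappa W_t$, we get $1-\varrho\gtrsim1/\kappa$. ∎

**Proof of Proposition 4.2.** Give one node $j$ curvature $L$ and all others curvature $\mu$. Let $\vartheta=\sqrt\kappa\to\infty$. By Lemma A.3, the round map converges to the map with $y_j=0$ and $g_i=0$ for $i\ne j$. This limit preserves the plane of states with $h_i=-m$ for all $i\ne j$. It acts on $(x,m)$ by
$$\begin{pmatrix}1-w_j&-\sum_{i\ne j}w_i\tau_i\\s_j/n&1-1/n\end{pmatrix}.$$

In case 1, let $j$ be the node of small amplitude. The determinant is $(1-1/n)^2+(n-1)q/n^2>1$.

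In case 2, let $j=2$. One period maps
$$(0,1)\mapsto(-1,\tfrac12)\mapsto(-\tfrac32,-\tfrac14)\mapsto(-\tfrac54,-\tfrac78)\mapsto(0,-\tfrac{17}{16}).$$

In both cases the limiting map over one period has spectral radius greater than one. By continuity, the same is true for all large $\kappa$. ∎
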